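# A short proof of the optimal weight for pooling likelihood-free posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free posteriors built from different summary statistics can be combined in a mixture. Frazier, Drovandi, Kock and Nott identified the mixing weight that minimises the asymptotic risk of the resulting posterior mean. We give a short, self-contained proof of their result under the original assumptions. Because the loss is radial, it enters the problem only through one scalar constant. The risk then follows from Slutsky's theorem, and the optimal weight is a regression coefficient clipped to the unit interval. The argument also shows that the weight is the same for every admissible loss.

## 1 Introduction

Likelihood-free inference (LFI) gives access to Bayesian analysis in models that can be simulated but whose likelihood cannot be evaluated. Standard methods, including approximate Bayesian computation (Sisson et al., 2018) and Bayesian synthetic likelihood (Price et al., 2018), first reduce the data to summary statistics. A short vector of summaries may lose information, while a long one makes computation difficult.

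Frazier, Drovandi, Kock and Nott (2022), hereafter FDKN, respond by running two separate analyses and mixing the two posteriors. Their main theoretical result, Lemma 1 of that paper, gives the risk-minimising weight in closed form. Its proof draws on two further lemmas, a series of matrix calculations and a Lagrangian analysis.

This paper makes two contributions. Firstly, we prove the result directly, in three short steps. The only tools are a second-order limit in one real variable, basic facts on weak convergence, monotone convergence and completion of a square. Secondly, we cover several cases that the statement allows but the original proof does not write out: an optimal weight of one, a vanishing denominator, and summaries that converge at a rate other than $\sqrt n$.

Section 2 describes the pooled posterior and related work. Section 3 states the assumptions and the result, and Section 4 concludes. Appendix A compares the two proofs, and Appendix B contains ours.

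## 2 Likelihood-free inference and pooled posteriors

### 2.1 Setting

The data $y$ have distribution $P_0^{(n)}$ and are modelled by a family $\{P_\theta^{(n)}:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^d$. Two vectors of summaries are available, and we stack them as $S=(S_1^\top,S_2^\top)^\top$. An LFI method applied to $S_j$ returns a posterior density $\widetilde\pi(\theta\mid S_j)$ with mean $\bar\theta_j$. For $\omega\in[0,1]$, the linear opinion pool (Stone, 1961) and its mean are

$$
\widetilde\pi_\omega(\theta\mid S)=(1-\omega)\widetilde\pi(\theta\mid S_1)+\omega\widetilde\pi(\theta\mid S_2),
\qquad
\bar\theta(\omega)=(1-\omega)\bar\theta_1+\omega\bar\theta_2 .
$$

### 2.2 Combining estimators: earlier work

Under squared error, the best weighted average of two correlated forecasts is classical (Bates and Granger, 1969). Lavancier and Rochet (2016) treat the corresponding problem for estimators, including convex weights. The last step of our proof is this familiar least-squares calculation.

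Hansen (2016) evaluates a trimmed asymptotic risk under smooth loss as an expected quadratic form in the limit law, and our second step reaches a conclusion of that kind. Within that step, the bound on the posterior mean is the standard one, which FDKN take from Frazier et al. (2023). Writing a function as a power times a factor continuous at zero is the usual device behind the delta method (van der Vaart, 1998, Lemma 2.12). We prove what we need from each of these ideas.

LFI posteriors have also been combined using simulation-based criteria (Yao et al., 2023) and predictive scores (Wang and Nott, 2026). Those papers optimise different objectives. The only earlier proof of Theorem 1 below that we know of is that of FDKN.

## 3 Optimality of the pooling weight

We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for weak convergence, and $[A,B;C,D]$ for a block matrix listed by rows. Probability statements about $y$ refer to $P_0^{(n)}$.

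### 3.1 Asymptotic framework and main result

The four assumptions are those of FDKN, in the same order.

**Assumption 1.** For some vector $b_0$ and some sequence $\nu_n\to\infty$,

$$
\nu_n\{S(y)-b_0\}\Rightarrow M=(M_1^\top,M_2^\top)^\top\sim N(0,V),
\qquad V=[V_1,\Omega_{1,2};\Omega_{1,2}^\top,V_2].
$$

**Assumption 2.** For $z\sim P_\theta^{(n)}$, the mean $b_j(\theta)$ of $S_j(z)$ is continuous and injective in $\theta$. With $b=(b_1^\top,b_2^\top)^\top$, we have $\nu_n\{S(z)-b(\theta)\}\Rightarrow N\{0,V(\theta)\}$, where $V(\theta)$ is continuous and positive definite.

As in FDKN, the summaries are taken to be *compatible*: the equation $b(\theta)=b_0$ has a unique solution $\theta_0$, which is interior to $\Theta$. This defines the target of estimation. Let $B_j$ be the Jacobian of $b_j$ at $\theta_0$, and set

$$
\Sigma_j=(B_j^\top V_j^{-1}B_j)^{-1},\qquad
Q_j=\Sigma_jB_j^\top V_j^{-1},\qquad
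\Omega_\Sigma=Q_1\Omega_{1,2}Q_2^\top .
$$

The existence of these derivatives and inverses is part of the framework. Put $T_j=\theta_0+Q_j\{S_j(y)-b_j(\theta_0)\}$. Let $p_{j,n}$ be the density of $\sqrt n(\theta-T_j)$ under $\widetilde\pi(\theta\mid S_j)$, and let $\phi_j$ be the $N(0,\Sigma_j)$ density.

**Assumption 3.** For $j=1,2$, $\ \int\|t\|\,|p_{j,n}(t)-\phi_j(t)|\,\mathrm dt=o_p(1)$.

This is a Bernstein–von Mises condition for each posterior, with centre $T_j$. The last assumption concerns the loss.

**Assumption 4.** The loss is $L(\theta,\theta')=\ell(\|\theta-\theta'\|)\ge0$, with $\ell(0)=0$. Near $\theta_0$, the map $\theta\mapsto L(\theta_0,\theta)$ has three continuous derivatives. At $\theta_0$, its gradient is zero and its Hessian $H_0$ is positive definite.

Weights are compared through the trimmed asymptotic risk

$$
\mathcal R_0(\omega)=\lim_{K\to\infty}\liminf_{n\to\infty}
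\mathbb E\big[\min\{nL(\theta_0,\bar\theta(\omega)),K\}\big].
$$

**Theorem 1** (FDKN, Lemma 1). *For compatible summaries satisfying Assumptions 1–4, the weight $\omega_+^\star=\min\{1,\omega^\star\}$ minimises $\mathcal R_0$ over $[0,1]$, where*

$$
\omega^\star=
\begin{cases}
\dfrac{\operatorname{tr}H_0(\Sigma_1-\Omega_\Sigma)}{\operatorname{tr}H_0(\Sigma_1+\Sigma_2-2\Omega_\Sigma)}
&\text{if }\operatorname{tr}H_0\Sigma_1>\operatorname{tr}H_0\Omega_\Sigma,\\[2ex]
0&\text{otherwise.}
\end{cases}
\tag{3.1}
$$

To interpret the weight, define

$$
X=Q_1M_1,\qquad W=Q_1M_1-Q_2M_2 .
$$

When $\nu_n=\sqrt n$, $X$ is the limiting error of the first posterior mean and $W$ is the limiting disagreement between the two means. Pooling changes the error to $X-\omega W$. The theorem says to regress $X$ on $W$ and clip the coefficient to $[0,1]$.

### 3.2 The role of the loss

Although $H_0$ appears in (3.1), it has no effect on the weight.

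**Corollary 1.** *Under the hypotheses of Theorem 1, $\omega_+^\star$ is the same for all losses satisfying Assumption 4. If $\nu_n=\sqrt n$, then $\mathcal R_0(\omega_+^\star)<\min\{\mathcal R_0(0),\mathcal R_0(1)\}$ if and only if*

$$
\operatorname{tr}\Omega_\Sigma<\min\{\operatorname{tr}\Sigma_1,\operatorname{tr}\Sigma_2\}.
$$

In particular, a plug-in estimate of the optimal weight needs no estimate of the Hessian.

## 4 Discussion

The proof uses less than the assumptions provide. It needs Assumption 2 only for the definition of $b$, and it never uses the third derivative of the loss. It also never inverts the joint covariance $V$, so $S_1$ and $S_2$ may share components.

Like the original result, ours concerns the exact means of the two LFI posteriors and the population value of the weight. Monte Carlo error and the finite-sample cost of estimating $\Omega_\Sigma$ lie outside its scope.

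## Appendix A: Additional discussion

The proof of FDKN works with $\nu_n=\sqrt n$, so Section B.1 alone replaces it, together with the parts of their Lemmas 3 and 4 on which it relies. The differences are as follows.

| Task | FDKN | Section B.1 |
|---|---|---|
| Handling the loss | Multivariate expansion with an intermediate-point Hessian and a cubic remainder bound | The scalar factorisation $\ell(r)=r^2g(r)$ |
| Passing to the risk | Truncated error variables and a limit theorem for their moments | The definition of weak convergence, applied to the loss itself, then monotone convergence |
| Evaluating the risk | Three $H_0$-weighted expectations with zero-padded block matrices | The two moments $\mathbb E[X^\top W]$ and $\mathbb E[W^\top W]$ |
| Minimising | A Lagrangian, complementary slackness and a separate boundary argument | One completed square, which covers both endpoints |

The calculations of FDKN also carry a local bias $\tau_2$ in the second summary, which is zero under compatibility. Our argument accommodates it at no cost. Suppose that $\sqrt n\{S(y)-b(\theta_0)\}\Rightarrow M$, where $M$ has covariance $V$, $\mathbb EM_1=0$ and $\mathbb EM_2=\tau_2$. Steps 1 and 2 below are unchanged, and in Step 3 the denominator $\beta$ gains the term $\|Q_2\tau_2\|^2$.

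## Appendix B: Proofs

### B.1 Proof of Theorem 1

We give the argument for $\nu_n=\sqrt n$. This choice is used only to obtain (B.2), and Section B.2 removes it.

**Step 1: the loss.** For any unit vector $u$ and small $r>0$, Assumption 4 gives

$$
\frac{\ell(r)}{r^2}=\frac{L(\theta_0,\theta_0+ru)}{r^2}\longrightarrow\tfrac12u^\top H_0u
\qquad(r\downarrow0).
$$

The left side does not involve $u$, so the limit is a constant $c>0$. Hence the symmetric matrix $H_0$ equals $2cI$, and it cancels from (3.1). Since $\ell(0)=0$, we may write $\ell(r)=r^2g(r)$ for all $r\ge0$, with $g(0)=c$ and $g$ continuous at zero.

**Step 2: the risk.** Because $\phi_j$ has mean zero, Assumption 3 gives

$$
\sqrt n\,\|\bar\theta_j-T_j\|
=\Big\|\int t\,\{p_{j,n}(t)-\phi_j(t)\}\,\mathrm dt\Big\|=o_p(1).
$$

Fix $\omega$ and put $U_n=\nu_n\{(1-\omega)T_1+\omega T_2-\theta_0\}$. This is a fixed linear function of $\nu_n\{S(y)-b(\theta_0)\}$, so $U_n\Rightarrow X-\omega W$ by Assumption 1 and compatibility. The error $e_n=\bar\theta(\omega)-\theta_0$ equals $U_n/\nu_n+o_p(n^{-1/2})$, and therefore tends to zero in probability. By Step 1,

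$$
nL(\theta_0,\bar\theta(\omega))
=\|\sqrt n\,e_n\|^2g(\|e_n\|)
=\Big\|\frac{\sqrt n}{\nu_n}U_n+o_p(1)\Big\|^2\{c+o_p(1)\}.
\tag{B.1}
$$

For $\nu_n=\sqrt n$, Slutsky's theorem shows that this converges weakly to $c\|X-\omega W\|^2$. The map $x\mapsto\min\{x,K\}$ is bounded and continuous on $[0,\infty)$. Letting $n\to\infty$ and then applying monotone convergence in $K$ gives

$$
\mathcal R_0(\omega)=c\,q(\omega),\qquad q(\omega):=\mathbb E\|X-\omega W\|^2 .
\tag{B.2}
$$

**Step 3: the weight.** The vectors $Q_jM_j$ have covariances $Q_jV_jQ_j^\top=\Sigma_j$ and cross-covariance $\Omega_\Sigma$. Thus

$$
\alpha:=\mathbb E[X^\top W]=\operatorname{tr}(\Sigma_1-\Omega_\Sigma),
\qquad
\beta:=\mathbb E\|W\|^2=\operatorname{tr}(\Sigma_1+\Sigma_2-2\Omega_\Sigma).
$$

If $\beta=0$, then $W=0$ almost surely. In that case $q$ is constant and $\alpha=0$, so $\omega_+^\star=0$ is a minimiser. If $\beta>0$, then

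$$
q(\omega)=q(0)-\frac{\alpha^2}{\beta}+\beta\Big(\omega-\frac\alpha\beta\Big)^2 .
\tag{B.3}
$$

This is smallest at the point of $[0,1]$ nearest to $\alpha/\beta$. That point is $0$ if $\alpha\le0$ and $\min\{1,\alpha/\beta\}$ otherwise, which is $\omega_+^\star$. $\qquad\blacksquare$

### B.2 Other rates of convergence

Now let $\nu_n\to\infty$ be arbitrary, and put $a_n=\sqrt n/\nu_n$ and $a=\liminf_n a_n\in[0,\infty]$. Equation (B.1) still holds, and $\omega_+^\star$ still minimises $q$.

Consider a weight with $q(\omega)>0$. The centred Gaussian vector $X-\omega W$ is then nonzero almost surely. Along any subsequence on which $a_n\to s\in[0,\infty]$, (B.1) shows that the expected trimmed loss tends to

$$
\mathbb E\min\{cs^2\|X-\omega W\|^2,K\}.
$$

For $s=\infty$, this follows on dividing (B.1) by $a_n^2$, which shows that $nL(\theta_0,\bar\theta(\omega))\to\infty$ in probability. The displayed limit is nondecreasing in $s$, and every subsequence has a further subsequence on which $a_n$ converges. The limit inferior over $n$ is therefore the value at $s=a$. Letting $K\to\infty$ gives

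$$
\mathcal R_0(\omega)=ca^2q(\omega)\qquad\text{whenever }q(\omega)>0 .
$$

This proves the theorem if $q(\omega_+^\star)>0$, because $q$ is then positive on all of $[0,1]$.

Suppose instead that $q(\omega_+^\star)=0$. As $q$ is a polynomial of degree at most two, nonnegative on $\mathbb R$, with $q(0)=\operatorname{tr}\Sigma_1>0$, it has no other zero. If $a=\infty$, every other weight therefore has infinite risk. If $a<\infty$, then at $\omega_+^\star$ the quantity (B.1) tends to zero in probability along a subsequence with $a_n\to a$, so $\mathcal R_0(\omega_+^\star)=0$. In both cases $\omega_+^\star$ is a minimiser. $\qquad\blacksquare$

### B.3 Proof of Corollary 1

The first claim is the cancellation of $H_0$ in Step 1. For the second, the stated trace condition is equivalent to $0<\alpha<\beta$, since $\beta-\alpha=\operatorname{tr}(\Sigma_2-\Omega_\Sigma)$. If $\beta=0$, this condition fails and the risk is constant. If $\beta>0$, then (B.2) and (B.3) show that the minimum lies strictly below both endpoint values exactly when $0<\alpha/\beta<1$. $\qquad\blacksquare$
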